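# Multi-Reference Alignment Obeys a Square-Root Memory–Sample Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-reference alignment (MRA) asks for a signal in $\mathbb R^d$, given cyclically shifted copies of it with Gaussian noise of variance $\sigma^2$. The standard one-pass estimator stores the bispectrum, about $d^2$ numbers, although the signal has only $d$. We determine the price of using less memory. Suppose that the Fourier coefficients have magnitude of constant order, $d$ is odd and $\sigma^2\ge d^2$. We prove that an algorithm with $S\ge d$ bits of memory, making $K$ passes over $N$ samples, needs $NK=\widetilde\Omega(\sigma^6/\sqrt{\min\{S,d^2\}})$, whatever its running time. A three-phase, one-pass algorithm attains this bound up to logarithms, from near-linear memory upward. It contains one exhaustive search. A polynomial-time variant has a fourth root in place of the square root. The lower bound rests on a new concentration inequality for projections of the bispectrum.

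## 1 Introduction

Multi-reference alignment is a basic example of learning from data scrambled by a hidden symmetry, and a simplified model of cryo-electron microscopy [BCSZ14, PWB+19]. We observe $y_t=R_{g_t}x+\sigma\xi_t$ for $t\in[N]$, where $R_{g_t}$ is an unknown random cyclic shift and $\xi_t$ is standard Gaussian. The goal is to recover $x\in\mathbb R^d$ up to a shift. Equivalently, we learn a mixture of $d$ Gaussians whose centers form one orbit.

At high noise the shifts cannot be estimated. The first two moments give only the mean and the Fourier magnitudes, so the phases must come from the third moment, or *bispectrum*. For fixed $d$ this makes the sample size scale as $\sigma^6$ [PWB+19, BNR20]. In a continuous version of the model, the minimax risk per coordinate is $\sigma^6/(Nd)$ once $N\gtrsim\sigma^6\log d$ [DFZ24].

Moment methods are valued because they read the data once [BBM+18, BBLS18], but they keep a state of about $d^2$ numbers. Expectation–maximization (EM) and stochastic gradient descent keep $O(d)$ numbers. Without noise, $O(d)$ entries of the bispectrum already determine the signal [BBM+18, MMS+24]. It has been open whether such a small state can be as sample-efficient as the full bispectrum, and more generally how the sample size depends on memory. We know of no earlier memory lower bound for MRA beyond the size of the output.

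We answer both questions for $\sigma^2\ge d^2$. With $S$ bits of memory, the optimal number of sample reads is
$$NK=\widetilde\Theta\!\left(\frac{\sigma^6}{\sqrt{\min\{S,d^2\}}}\right).$$

Our contributions are the following.

- **Lower bound.** We prove the bound unconditionally and for any number of passes. In one pass, the quadratic state is necessary for optimal sample size. With near-linear memory, a factor $\sqrt d$ must be paid in samples or in passes.
- **Algorithm.** We match the bound in one pass. The algorithm spends its memory on one square block of the bispectrum and solves for the frequencies in that block. It then repeatedly doubles the recovered band with near-linear memory. Each doubling also contracts the error.

**Notations.** We write $[k]=\{1,\dots,k\}$ and $\overline S=\min\{S,d^2\}$. The norm $\|\cdot\|$ of a vector or tensor is Euclidean, and linear maps carry the norms $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$. The unitary Fourier transform of $x$ is $\widehat x$, with integer indices read modulo $d$. We put $\mathrm{ph}(w)=w/|w|$ and $\mathrm{ph}(0)=1$. The constants $c,C$ may change from line to line, and $d$ is always larger than a suitable constant. Tildes on asymptotic symbols hide powers of $\log(d\sigma)$.

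## 2 Problem Setup

### 2.1 Problem Formulation

The shift $R_g$ multiplies $\widehat x_j$ by $e^{2\pi\mathrm i jg/d}$. The samples are independent copies of
$$y=R_gx+\sigma\xi,\qquad g\sim\mathrm{Unif}(\mathbb Z_d),\quad \xi\sim\mathcal N(0,I_d),$$
where $g$ and $\xi$ are independent and $\sigma$ is known. The loss is $\mathcal L(\widetilde x,x)=d^{-1}\min_g\|\widetilde x-R_gx\|^2$.

**Problem 1 (Signal Recovery).** Given $\epsilon\in(0,1/2]$, output $\widetilde x$ with $\mathcal L(\widetilde x,x)\le\epsilon$ with probability at least $2/3$, for every $x$ satisfying Assumption 1.

### 2.2 Model Assumptions

**Assumption 1 (Spectrum).** For a known constant $\kappa\ge1$, we have $\kappa^{-1}\le|\widehat x_j|\le\kappa$ for all $j$.

This is the genericity condition used in [PWB+19, DFZ24]. Constants in the upper bounds may depend on $\kappa$.

**Assumption 2 (Noise Level).** (a) $\sigma^2\ge d$. (b) $\sigma^2\ge d^2$ and $d$ is odd.

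The algorithms need (a), and the lower bound needs (b).

### 2.3 Algorithm Constraints

**Definition 1 (following [DH24]).** An $(N,K,S)$-algorithm makes $K$ passes, in a fixed order, over $N$ samples and keeps a state in $\{0,1\}^S$. Each new state is an arbitrary measurable function of the old state, the current sample and the time. The output is a function of the final state. All these functions may also depend on a random string that is independent of the data.

## 3 Algorithm

### 3.1 Streaming Queries and the Doubling Stage

Write $\widehat x_j=r_jz_j$ with $r_j>0$ and $|z_j|=1$, and put $P_{a,b}=z_az_b\overline{z_{a+b}}$. The statistic
$$W_{a,b}(y)=\widehat y_a\widehat y_b\overline{\widehat y_{a+b}}-\sigma^2\widehat y_0\,(\mathbf 1_{a\equiv0}+\mathbf 1_{b\equiv0}+\mathbf 1_{a+b\equiv0})$$
has mean $r_ar_br_{a+b}P_{a,b}$. Given estimates $\widetilde r_j$ of the magnitudes, let $\widetilde P_{a,b}$ be the average of $W_{a,b}/(\widetilde r_a\widetilde r_b\widetilde r_{a+b})$ over the current batch.

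A *query* is a linear combination of the $\widetilde P_{a,b}$, or its conjugate, with coefficients fixed before the batch. It needs only one accumulator. A *$(k,\nu)$-batch* consists of $\lceil C_0\sigma^6\log d/(k\nu^2)\rceil$ fresh samples. We fix
$$J=2^{11},\quad \eta_0=\frac1{64J},\quad \gamma=\frac{\eta_0}{70},\quad \nu_0=\frac{\gamma^2}8,\quad M=\Big\lceil\frac{12\pi}{\gamma^2}\Big\rceil .$$
The constant $c_0$ below is then taken small, and $C_0$ large.

**Algorithm 1: $\mathrm{Double}(u,k,\eta)$.** The input consists of unit complex numbers $u_1,\dots,u_k$, where $J$ divides $k$. Put $h=k/J$, $q=k/4$, $p_b=(q-|b-q|)_+/q^2$ and $\nu=\eta/(48J)$.

1. *Smooth.* On a $(k,\nu)$-batch, compute for all $a\in[2h]$
$$u'_a=\mathrm{ph}\Big(\sum_b p_b\,\widetilde P_{a,b}\,u_{a+b}\overline{u_b}\Big).$$
2. *March.* For $j=2,\dots,2J-1$, take a new $(k,\nu)$-batch and compute for all $jh<a\le(j+1)h$
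$$u'_a=\mathrm{ph}\Big(\frac1h\sum_{b=h+1}^{2h}\overline{\widetilde P_{a-b,b}}\;u'_{a-b}u'_b\Big).$$
3. Return $u'_1,\dots,u'_{2k}$.

### 3.2 Multi-Phase Learning

Let $k_0$ be the largest power of two not exceeding $\min\{c_0\sqrt{S/\log\sigma},\,d/4\}$. Let $k_*$ be the power of two in $(d,2d]$.

**Algorithm 2.**

0. *Magnitudes.* Average $|\widehat y_j|^2-\sigma^2$ over $\lceil C_0\sigma^4\epsilon^{-1}\log d\rceil$ samples. Clip the result to $[\kappa^{-2},\kappa^2]$ and call it $\widetilde r_j^{\,2}$.
1. *Phase I.* On a $(k_0,\nu_0)$-batch, store $\widetilde P_{a,b}$ for all $a,b\in[4k_0]$. Among sequences $(v_a)_{a\in[8k_0]}$ of $M$-th roots of unity, maximize
$$\mathrm{Re}\ (4k_0)^{-2}\sum_{a,b\in[4k_0]}\widetilde P_{a,b}\,\overline{v_av_b}\,v_{a+b}.$$
On a second $(k_0,\nu_0)$-batch, compute $u_a=\mathrm{ph}\big(\frac1{2k_0}\sum_{b\in[2k_0]}\widetilde P_{a,b}v_{a+b}\overline{v_b}\big)$ for $a\in[k_0]$.
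2. *Phase II.* For $k=k_0,2k_0,4k_0,\dots,k_*/2$, set $u\leftarrow\mathrm{Double}(u,k,\eta_0)$.
3. *Phase III.* Set $\eta=\eta_0$. While $\eta>\sqrt\epsilon/(6\kappa)$, replace $u$ by the first $k_*$ entries of $\mathrm{Double}(u,k_*,\eta)$ and halve $\eta$.
4. *Estimator.* Let $\psi=\arg(u_{d+1}\overline{u_1})$. Output the real part of the vector with Fourier coefficients $\widetilde r_au_ae^{-\mathrm ia\psi/d}$, $a\in[d]$.

**Resource Usage.** Phase I stores $O(k_0^2+d)$ numbers, and the other phases store $O(d)$. Each sample costs $O(d^2)$ operations. The search in Phase I takes time $e^{O(k_0)}$.

## 4 Main Results

Let $\mathcal D$ be the law of the real signal with $\widehat x_0=1$ and with $\widehat x_1,\dots,\widehat x_{(d-1)/2}$ independent and uniform on the unit circle. These signals satisfy Assumption 1 for every $\kappa$.

**Theorem 1 (Lower Bound).** There is an absolute constant $c_1>0$ with the following property. Suppose Assumption 2(b) holds, $S\ge d$ and
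$$NK\le\frac{c_1\,\sigma^6}{\sqrt{\overline S}\,\log^4d}.$$
Then for $x\sim\mathcal D$, every $(N,K,S)$-algorithm has $\mathbb P(\mathcal L(\widetilde x,x)\le1/2)\le1/10$.

**Theorem 2 (Upper Bound).** Suppose Assumptions 1 and 2(a) hold, $d^{-10}\le\epsilon\le1/2$, and $S\ge C_1d\log\sigma$ for a large constant $C_1$. Algorithm 2 uses one pass, $S$ bits and
$$N\le C\sigma^6\log d\,\Big(\sqrt{\frac{\log\sigma}{S}}+\frac1{d\epsilon}\Big)$$
samples. With probability $1-o(1)$ it outputs $\widetilde x$ with $\mathcal L(\widetilde x,x)\le\epsilon$.

Together the two theorems give the trade-off.

**Corollary 3.** Fix $\epsilon\in(0,1/2]$. Under Assumptions 1 and 2(b), and for $S\ge C_1d\log\sigma$, the least value of $NK$ at which Problem 1 can be solved is $\widetilde\Theta(\sigma^6/\sqrt{\overline S})$. This order is attained with $K=1$.

**Quadratic-Memory Regime.** Without a memory limit, $\widetilde\Theta(\sigma^6/d)$ samples are necessary and sufficient. A one-pass algorithm reaches this sample size only if $S=\widetilde\Omega(d^2)$. The requirement applies equally to subsampled, sketched and adaptively compressed bispectra.

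**Linear-Memory Regime.** For $S=\widetilde O(d)$ the optimal number of reads is $\widetilde\Theta(\sigma^6/\sqrt d)$. One iteration of EM or of gradient descent on the likelihood is one pass with $O(d)$ stored numbers. Suppose such a method starts from a data-independent point and uses polylogarithmic precision. Then on $\widetilde O(\sigma^6/d)$ samples it needs $\widetilde\Omega(\sqrt d)$ iterations.

**Convergence Rate.** In Theorem 2, memory affects only the term that is independent of $\epsilon$. The other term agrees, up to a logarithm, with the minimax rate found in [DFZ24] for the continuous model.

**Scope.** We do not prove the lower bound for $d\le\sigma^2<d^2$. We determine the optimal product $NK$, but do not claim that every split between $N$ and $K$ is achievable. The optimal polynomial-time trade-off remains open, and Appendix C gives an upper bound for it.

## 5 Proof Sketch

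**Lower Bound.** We cut the samples into blocks. To first order, the likelihood ratio of a block is linear in the bispectrum $B(x)$. What the algorithm learns from a block is then proportional to $\|\Sigma^{1/2}B(x)\|^2$. Here $\Sigma$ is the covariance of the part of the empirical bispectrum that the state reveals.

Up to logarithms, the memory limit gives $\operatorname{tr}\Sigma\lesssim S$ on average, and we can arrange that $\|\Sigma\|_{\rm op}\lesssim1$. The algorithm may choose $\Sigma$ using the $\ell$ nats it already holds about $x$. We show that, outside an event of prior probability $e^{-\ell}$,
$$\|\Sigma^{1/2}B(x)\|^2\lesssim\operatorname{tr}\Sigma+\ell^2\|\Sigma\|_{\rm op}.$$
For a general cubic map, terms of order $\ell\operatorname{tr}\Sigma$ and $\ell^3\|\Sigma\|_{\rm op}$ would also appear. Shift invariance and bounded Fourier coefficients remove both. Information therefore grows by about $(S+\ell^2)/\sigma^6$ per read, and reaching $\ell\approx\sqrt S$ takes $\sigma^6/\sqrt S$ reads.

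**Phase I: A Low-Frequency Estimate.** A $k\times k$ block has $k^2$ entries but involves only $O(k)$ phases. A union bound shows that about $\sigma^6/k$ samples suffice to fit it. Self-correction turns the fit into an entrywise estimate of the first $k$ phases, up to a linear phase.

**Phases II and III: Doubling and Refinement.** Smoothing makes the phase error linear up to $O(\eta/J^2)$ on the lowest $2k/J$ frequencies. Marching out to $2k$ multiplies this by $O(J)$. The error thus shrinks while the band doubles. Each query averages $\Omega(k)$ entries, so the cost of the stages in Phase II decreases geometrically.

## A Organization

Appendix B discusses related work, and Appendix C states the polynomial-time result. Appendix D states two concentration lemmas. Appendices E, F and G prove Theorems 1, 2 and 4. Appendix H proves the concentration lemmas, and Appendix I lists the published facts that we use.

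## B Related Work

**Multi-Reference Alignment.** Perry et al. [PWB+19] gave an efficient estimator using $\sigma^6\,\mathrm{poly}(d)$ samples. Romanov, Bendory and Ordentlich [RBO21] found a statistical phase transition at $\sigma^2\asymp d/\log d$. The closest work is by Dou, Fan and Zhou [DFZ24]. Their high-noise estimator stores the whole bispectrum and is analyzed for $N\gtrsim\sigma^6\log d$. They also prove an $\ell_\infty$ stability property, akin to the stability step in our Lemma F.1. Frequency marching is classical [BBM+18]. Liu and Moitra [LM21] analyze it over $SO(3)$, where the compounding of errors is the central difficulty. None of these works gives a memory lower bound.

**Memory–Sample Trade-offs.** Passing from memory to communication goes back to [AMS99]. Dagan and Shamir [DS18] used this route for correlation detection. Dudeja and Hsu [DH24] used it to bound the product $NKS$ for tensor PCA and related models. Recent work treats planted structures [GHPS26] and Gaussian mixtures [MST27]. By Corollary 3, no bound on $NKS$ alone can describe MRA across memory sizes. On the algorithmic side, Ding, Lin and Fang [DLF26] match the bound of [DH24] for even-order asymmetric tensor PCA at memory $d^2$. They use a matrix-sized state and normalized updates on fresh samples in geometrically growing stages. Our algorithms use these two devices as well.

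**Proof Techniques.** Bounding a conditional mean by the length of a message is standard [HOW18, DH24]. Stopping when the true parameter becomes too likely follows Raz [Raz17]. Lemma E.2 is a form of the pinning argument [RT12, Eld20]. Lemma D.1 has the shape of Paouris's inequality [Pao06], although the bispectrum is not log-concave. Its proof uses second-order concentration [Cha09, AW15], and symmetry was used to improve variance bounds in [BC13]. The self-correction in Phase I is that of Blum, Luby and Rubinfeld [BLR93]. Products of Fourier coefficients at a fixed offset, which underlie Appendix C, were estimated spectrally in a related model in [ALS19].

## C Extension

The search in Phase I can be replaced by a linear iteration on a $k_0\times k_0$ matrix. Start from $U_{a,b}=\widetilde P_{a,b}$ for $a,b\in[k_0]$. In each round, store estimates $\widetilde P'$ and $\widetilde P''$ from two fresh batches and update
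$$U_{a,b}\leftarrow\frac1{k_0}\sum_{e\in[k_0]}\widetilde P'_{b,e-b}\,\overline{\widetilde P''_{a+b,e-b}}\;U_{a,e}.\tag{1}$$
Only $O(k_0^2)$ entries are involved.

**Theorem 4.** Under the hypotheses of Theorem 2, there is a one-pass algorithm with $S$ bits and running time $\mathrm{poly}(N,d)$ that achieves $\mathcal L(\widetilde x,x)\le\epsilon$ with probability $1-o(1)$ from
$$N\le C\sigma^6\log^2d\,\Big(\Big(\frac{\log\sigma}{\overline S}\Big)^{1/4}+\frac1{d\epsilon}\Big)$$
samples.

## D Supplementary Setup and Technical Lemmas

Let $\Pi$ be the orthogonal projection that averages a tensor over simultaneous shifts of all its modes, and put $B(x)=\Pi(x^{\otimes3})$. In the Fourier basis, $\Pi$ keeps the entries whose indices sum to zero. Each entry of $\widehat T$ therefore appears once in $\Pi(x\otimes T)$, multiplied by one entry of $\widehat x$. This gives the first inequality below, and the second follows by duality:
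$$\|\Pi(x\otimes T)\|\le\|\widehat x\|_\infty\|T\|,\qquad \|A(x)\|\le\|\widehat x\|_\infty\|A\|\quad\text{if }\Pi A=A.\tag{2}$$
Here $A(x)$ is the contraction of one mode of $A$ with $x$. Let $V$ be the orthogonal complement of the all-ones vector. On $V$, the average of the shifts is zero.

**Lemma D.1 (Projections of the Bispectrum).** Let $X\in V$ be an $R$-Lipschitz function of a standard Gaussian vector. Suppose $\|\widehat X\|_\infty\le R$, and the law of $X$ is invariant under shifts and under $X\mapsto-X$. Then for every linear map $\mathcal A$ on $V^{\otimes3}$ and every $t\ge0$,
$$\mathbb P\Big(\|\mathcal AB(X)\|>24R^3\big(\|\mathcal A\|_{\rm F}+t\|\mathcal A\|_{\rm op}\big)\Big)\le e^{-t}.$$

**Lemma D.2 (Query Accuracy).** Suppose Assumptions 1 and 2(a) hold, and let $\delta\in(0,1)$.

(i) With $C\sigma^4\delta^{-2}\log d$ samples, Step 0 gives $\max_j|\widetilde r_j-r_j|\le\delta$ with probability $1-o(1)$.

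(ii) Fix such an $\widetilde r$ and put $P^\circ=\mathbb E\widetilde P$. Then $|P^\circ_{a,b}-P_{a,b}|\le C\delta$. For a batch of size $n$, a fixed array $\alpha$ on $\mathbb Z_d^2$ and $1\le t\le\sqrt n$, with probability at least $1-4e^{-t}$,
$$\Big|\sum_{a,b}\alpha_{a,b}(\widetilde P_{a,b}-P^\circ_{a,b})\Big|\le C\sigma^3\|\alpha\|\sqrt{t/n}.$$

## E Proof of the Lower Bound

### E.1 Proof Outline

The components of the samples along the all-ones vector are independent of everything else. We fix them together with the random string. The algorithm is then deterministic and reads the projections of the samples onto $V$. From now on, except inside the loss, $x$ denotes the projection of the signal onto $V$.

Write $\widehat x_j=\exp(2\pi\mathrm i\Psi(G_j))$, where the $G_j$ are independent standard Gaussians with distribution function $\Psi$. This shows that $x$ is a $4$-Lipschitz function of $G$. Hence Lemma D.1 applies to $x$ with $R=4$.

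Suppose a fixed $\widetilde x$ has loss at most $1/2$. Then $|\langle\widetilde x/\|\widetilde x\|,R_gx\rangle|\ge\sqrt{d/2}-1$ for some $g$. By Fact I.1,
$$\mathcal D\big(\mathcal L(\widetilde x,x)\le1/2\big)\le2d\,e^{-(\sqrt{d/2}-1)^2/32}\le e^{-d/100}.\tag{3}$$

Put
$$\rho=(1+\sigma^2)^{-1/2},\qquad n=\lceil100d^2\log d\rceil,\qquad\mu=\rho^3\sqrt n/6.$$
Assumption 2(b) gives
$$\rho^2d^3\le d,\qquad\mu^2d^4\le C\log d.\tag{4}$$
A *block* consists of $n$ consecutive samples, each multiplied by $\rho$. Let $Q$ be the standard Gaussian measure on $V^n$, and let $F_x$ be the density of a block with respect to $Q$.

**Lemma E.1 (Block Expansion).** There are a $V^{\otimes3}$-valued statistic $Z$ of the block, a number $v$ with $1\le v\le C\log^3d$, and probability densities $\widetilde F_x$ with values in $[1/2,3/2]$, such that:

(a) $\|Z\|^2\le Cd^2\log^4d$, and $\mathbb E_Q\exp(\langle a,Z\rangle^2/v)\le2$ for every unit tensor $a$;

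(b) $\widetilde F_x=1+\mu\langle B(x),Z\rangle+E_x$ with $\mathbb E_QE_x^2\le C\mu^2d$;

(c) $\mathbb E_Q|F_x-\widetilde F_x|\le C\mu^2\log d$ and $\mathbb E_Q(F_x-1)^2\le C\mu^2d^2$.

For $A\subseteq V^n$ with $Q(A)>0$, define
$$\zeta(A)=\mathbb E_Q[Z\mid A],\qquad\Gamma(A)=2v\log\frac2{Q(A)}-\|\zeta(A)\|^2.$$
Put $w=4v\log d+2$, and call $A$ *regular* if $\mathrm{Cov}_Q(Z\mid A)\preceq wI$. By (a), the whole space is regular. We ignore $Q$-null sets throughout.

**Lemma E.2 (Regular Refinement).** We have $\Gamma(A)\ge\|\zeta(A)\|^2$. Every partition of $A$ into at most $2^S$ cells has a countable refinement into regular cells $A'$ with
$$\sum_{A'}Q(A'\mid A)\,\Gamma(A')\le\Gamma(A)+2vS.$$

If $N<n$, then by (c) and (4) the data are within total variation $o(1)$ of a law that does not depend on $x$. Theorem 1 then follows from (3). So assume $N\ge n$, and pad the data with ignored samples to $m=\lceil N/n\rceil$ blocks $Y_1,\dots,Y_m$. Then $m\mu^2\le N/\sigma^6$.

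The run consists of $T=mK$ steps, and step $s$ reads one block $Y_{i(s)}$. We build a transcript $\omega_s$ which determines the memory state after step $s$. Each value of $\omega_s$ will correspond to a product event $\{Y_i\in A_i^s\text{ for all }i\}$ with every $A_i^s$ regular.

Start with $A_i^0=V^n$. At step $s$ the incoming state is known from $\omega_{s-1}$, so the outgoing state is a function of $Y_{i(s)}$. Partition $A^{s-1}_{i(s)}$ by this function and refine the partition by Lemma E.2. Record the cell containing $Y_{i(s)}$ as $A^s_{i(s)}$. The other sets are unchanged.

Under $\mathbb P$, let $x\sim\mathcal D$ and let the blocks be independent with density $\widetilde F_x$. Under $\mathbb P_0$, let $x\sim\mathcal D$ and let the blocks have law $Q^m$, independently of $x$. Put $\lambda_x(A)=\mathbb E_Q[\widetilde F_x\mid A]$. The density of $(x,\omega_s)$ under $\mathbb P$ with respect to $\mathbb P_0$ is
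$$\Lambda_s=\prod_{i=1}^m\lambda_x(A_i^s).$$
Let $\ell=\sqrt{\overline S}/200$. Let $\tau$ be the first $s$ with $\log\Lambda_s>\ell$, or $\infty$ if there is none.

**Lemma E.3 (Slow Growth).** $\mathbb E\log\Lambda_{\tau\wedge T}\le CNK\overline S\,\sigma^{-6}\log^4d$.

### E.2 Proof Details

*Proof of Lemma E.1.* **One sample.** A rescaled sample is $\rho R_gx$ plus Gaussian noise of covariance $(1-\rho^2)I_V$. By Fact I.2, its density with respect to the standard Gaussian is
$$\xi\mapsto\sum_{j\ge0}\frac{\rho^j}{j!}\langle\Pi H_j(x),H_j(\xi)\rangle .$$
The term of degree $j$ has squared $L^2$ norm $\rho^{2j}a_j$, where $a_j=\|\Pi H_j(x)\|^2/j!$.

Since $\Pi x=0$ and $\Pi(x\otimes x)=I_V$, we have $a_1=a_2=0$. Also $\Pi H_3(u)=B(u)$ for all $u\in V$, because $\Pi(u\otimes I_V)=0$.

The tensor $H_j(x)$ is a signed sum of $\sum_i\binom j{2i}(2i-1)!!\le2^j\sqrt{j!}$ tensors. Each is of the form $x^{\otimes(j-2i)}\otimes I_V^{\otimes i}$ with permuted modes. After applying $\Pi$, each has squared norm at most $d^{j-1}$. This is immediate for $i\ge1$, and follows from (2) for $i=0$. Hence $a_j\le4^jd^{j-1}$ for $j\ge3$.

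**One block.** The degree-three part of $F_x$ is $\mu\langle B(x),Z^*\rangle$, where $Z^*=n^{-1/2}\sum_tB(\xi_t)$. Put $\beta=\sum_{j\ge3}\rho^{2j}a_j$. Then $n\beta\le C\mu^2d^2=o(1)$. Independence and (4) give
$$\mathbb E_Q\big(F_x-1-\mu\langle B(x),Z^*\rangle\big)^2=(1+\beta)^n-1-n\rho^6a_3\le(n\beta)^2+Cn\rho^8d^3\le C\mu^2d.\tag{5}$$
Put $f=F_x-1$. By hypercontractivity,
$$\|f\|_{L^4}^2\le\Big(1+\sum_{j\ge3}(3\rho^2)^ja_j\Big)^n-1\le C\mu^2d^2.$$
This proves the second bound in (c). With (4) it also gives $\mathbb E_Qf^4\le C\mu^2\log d$.

Let $f'$ be $f$ clipped to $[-1/4,1/4]$, and set $\widetilde F_x=1+f'-\mathbb E_Qf'$. Then $F_x-\widetilde F_x$ is the centered version of $f-f'$. Moreover $|f-f'|\le|f|\mathbf 1_{|f|>1/4}$. Therefore
$$\mathbb E_Q|F_x-\widetilde F_x|\le128\,\mathbb E_Qf^4,\qquad\mathbb E_Q(F_x-\widetilde F_x)^2\le16\,\mathbb E_Qf^4.\tag{6}$$
This completes (c).

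**The statistic.** Let $R^2=20\log d$, and let $\xi'_t$ be the Euclidean projection of $\xi_t$ onto the convex set $\{u\in V:\|\widehat u\|_\infty\le R\}$. This projection is $1$-Lipschitz and commutes with shifts and negation. Define
$$Z'=n^{-1/2}\sum_tB(\xi'_t),\qquad Z=Z'\,\mathbf 1\{\|Z'\|\le R^3\sqrt n\}.$$
By Lemma D.1, for a unit tensor $a$ the centered variable $\langle a,B(\xi'_t)\rangle$ has sub-exponential norm at most $CR^3$. Bernstein's inequality gives
$$Q(|\langle a,Z'\rangle|>s)\le2e^{-cs^2/R^6}\qquad\text{for }s\le R^3\sqrt n.$$
So $Z$ satisfies this bound for every $s$, which proves (a).

Each $|\widehat{\xi_t}(j)|^2$ with $j\ne0$ is standard exponential, so $Q(\xi'_t\ne\xi_t)\le d^{-19}$. The tensor $B(\xi'_t)$ has at most $d^2$ nonzero Fourier entries, each centered and bounded by $R^3$. Hoeffding's inequality for their real and imaginary parts gives $Q(Z\ne Z')\le4d^2e^{-n/(4d^2)}$. Thus $Q(Z\ne Z^*)\le d^{-16}$.

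The triangle inequality bounds the $L^4$ norm of $\|Z-Z^*\|$ by $C\sqrt n\,d^{3/2}\le d^3$. By Cauchy–Schwarz, $\mathbb E_Q\|Z-Z^*\|^2\le d^{-2}$. Since $\|B(x)\|\le d$, combining this with (5) and (6) proves (b). ∎

*Proof of Lemma E.2.* By Jensen's inequality and (a), $\exp(\langle a,\zeta(A)\rangle^2/v)\le2/Q(A)$ for every unit $a$. Hence $\|\zeta(A)\|^2\le v\log(2/Q(A))$, which is the first claim.

A partition of $A$ into at most $L$ cells has entropy at most $\log L$. Averaging over its cells with weights $Q(A'\mid A)$ gives
$$\mathbb E\,\Gamma(A')\le\Gamma(A)+2v\log L-\mathbb E\|\zeta(A')-\zeta(A)\|^2.\tag{7}$$
So the given partition raises the average of $\Gamma$ by at most $2vS$.

If a cell is not regular, choose a unit $a$ such that $\langle a,Z\rangle$ has conditional variance greater than $w$. Split the cell according to $\lfloor\langle a,Z\rangle\rfloor$. By (a), there are at most $d^2$ parts. The variance within each part is at most $1$, so the last term of (7) is at least $w-1$. The split therefore lowers the conditional average of $\Gamma$ by at least $w-1-4v\log d=1$.

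Repeat this on every irregular cell. Since $\Gamma\ge0$, the expected number of splits seen by a random point is finite. Almost every point thus ends in a regular cell, and Fatou's lemma gives the stated bound. ∎

*Proof of Lemma E.3.* **One step.** Fix $\omega_{s-1}$. Let $A=A_{i(s)}^{s-1}$, and let $A'$ range over the cells of step $s$. Define
$$\Sigma_s=\sum_{A'}Q(A'\mid A)\,(\zeta(A')-\zeta(A))(\zeta(A')-\zeta(A))^\top,$$
$$e_s=\sum_{A'}Q(A'\mid A)\big(\mathbb E_Q[E_x\mid A']-\mathbb E_Q[E_x\mid A]\big)^2.$$
Since $A$ is regular, $\Sigma_s\preceq\mathrm{Cov}_Q(Z\mid A)\preceq wI$.

Given $(x,\omega_{s-1})$, the next cell is $A'$ with probability $Q(A'\mid A)\lambda_x(A')/\lambda_x(A)$. So the conditional mean of $\log(\Lambda_s/\Lambda_{s-1})$ is a Kullback–Leibler divergence. We bound it by the $\chi^2$ divergence. Using $\lambda_x(A)\ge1/2$ and (b), it is at most
$$\sum_{A'}Q(A'\mid A)\Big(\frac{\lambda_x(A')}{\lambda_x(A)}-1\Big)^2\le8\mu^2\|\Sigma_s^{1/2}B(x)\|^2+8e_s.\tag{8}$$

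**Change of measure.** Let $t_s$ be the least $t\ge0$ such that
$$\|\Sigma_s^{1/2}B(x)\|\le24\cdot4^3\big(\sqrt{\operatorname{tr}\Sigma_s}+t\sqrt w\big).$$
Under $\mathbb P_0$, the matrix $\Sigma_s$ is independent of $x$. Lemma D.1 therefore gives $\mathbb P_0(t_s>t)\le e^{-t}$.

The event $\{\tau\ge s\}$ is determined by $(x,\omega_{s-1})$, and on it $\Lambda_{s-1}\le e^\ell$. Hence $\mathbb P(\tau\ge s,\ t_s>t)\le e^{\ell-t}$. Integrating gives $\mathbb E[\mathbf 1_{\tau\ge s}t_s^2]\le(\ell+2)^2$, and so
$$\mathbb E\big[\mathbf 1_{\tau\ge s}\|\Sigma_s^{1/2}B(x)\|^2\big]\le C\,\mathbb E\operatorname{tr}\Sigma_s+Cw(\ell+2)^2.\tag{9}$$

**Summing over passes.** Let $\mathbb P^{(i)}$ agree with $\mathbb P$, except that $Y_i$ is drawn independently from $Q$. Then $\mathbb P\le\frac32\mathbb P^{(i)}$. Transcript events are products. So under $\mathbb P^{(i)}$, the law of $Y_i$ given $(x,\omega_s)$ is $Q(\cdot\mid A_i^s)$.

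It follows that $\zeta(A_i^s)$ and $\mathbb E_Q[E_x\mid A_i^s]$ are martingales under $\mathbb P^{(i)}$. They move only at the $K$ steps with $i(s)=i$. At such a step, their increments have conditional second moments $\operatorname{tr}\Sigma_s$ and $e_s$. By orthogonality of increments and Lemmas E.1 and E.2,
$$\sum_{s:\,i(s)=i}\mathbb E^{(i)}\operatorname{tr}\Sigma_s\le\mathbb E^{(i)}\|\zeta(A_i^T)\|^2\le\min\{2v(1+KS),\,Cd^2\log^4d\},$$
$$\sum_{s:\,i(s)=i}\mathbb E^{(i)}e_s\le C\mu^2d.$$
Multiply (8) by $\mathbf 1_{\tau\ge s}$, take expectations and sum over $s$. With (9) and the last two bounds,
$$\mathbb E\log\Lambda_{\tau\wedge T}\le Cm\mu^2\big(K\overline S\log^4d+Kw(\ell+2)^2+d\big).$$
The lemma follows from $m\mu^2\le N/\sigma^6$, $w\le C\log^4d$ and $d\le\overline S$. ∎

*Proof of Theorem 1.* Under $\mathbb P$, the process $1/\Lambda_s$ is a martingale with mean one. So the negative part of $\log\Lambda_{\tau\wedge T}$ has mean at most one. Lemma E.3 gives
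$$\mathbb P(\tau\le T)\le\frac{1+\mathbb E\log\Lambda_{\tau\wedge T}}{\ell}\le o(1)+Cc_1.$$
The output is a function of $\omega_T$, which is independent of $x$ under $\mathbb P_0$. By (3) and $\ell\le d/200$,
$$\mathbb P(\mathcal L\le1/2,\ \tau>T)\le e^{\ell}\,\mathbb P_0(\mathcal L\le1/2)\le e^{-d/200}.$$
Finally, by (c), replacing $\widetilde F_x$ with the true density $F_x$ changes probabilities by at most $Cm\mu^2\log d=o(1)$. A small enough $c_1$ completes the proof. ∎

## F Proof of the Upper Bound

### F.1 Proof Outline

Call $u$ *$(k,\eta)$-aligned* if there is a real $\omega$ such that
$$u_a=z_ae^{\mathrm i(\omega a+e_a)}\quad\text{with }|e_a|\le\eta\text{ for all }a\in[k].$$
Call a $(k,\nu)$-batch *accurate* if each of its queries is within $\nu$ of the value obtained by substituting $P$ for $\widetilde P$. In the first batch of Phase I, the queries are the objectives of all the candidates $v$. The next two lemmas are deterministic.

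**Lemma F.1 (Phase I).** If its two batches are accurate, Phase I returns a $(k_0,\eta_0)$-aligned sequence.

**Lemma F.2 (Doubling).** Suppose $u$ is $(k,\eta)$-aligned with $\eta\le\eta_0$, and all batches are accurate. Then $\mathrm{Double}(u,k,\eta)$ is $(2k,\eta/2)$-aligned.

We use repeatedly that if $|w'-w|\le s|w|$ with $s<1$, then the arguments of $w$ and $w'$ differ by at most $2s$.

### F.2 Proof Details

*Proof of Lemma F.1.* Write $k=k_0$. Rounding $z$ to $M$-th roots of unity gives a candidate whose noiseless objective is at least $1-3\pi/M\ge1-\gamma^2/4$. The maximizer $v$ therefore has noiseless objective at least $1-\gamma^2/4-2\nu_0=1-\gamma^2/2$. With $f_a=v_a\overline{z_a}$, this says
$$(4k)^{-2}\sum_{a,b\in[4k]}|f_af_b-f_{a+b}|^2\le\gamma^2.\tag{10}$$

**Self-correction.** For $a,b,b'\in[2k]$, put $\Delta_a(b)=f_{a+b}\overline{f_b}$. Then
$$|\Delta_a(b)-\Delta_a(b')|\le|f_{a+b}f_{b'}-f_{a+b+b'}|+|f_bf_{a+b'}-f_{a+b+b'}|.$$
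For fixed $a$, each term on the right ranges over a quarter of the pairs in (10). So the left side has root mean square at most $4\gamma$ over $(b,b')$. Choosing the best $b'$ gives a unit number $g_a$ with
$$\frac1{2k}\sum_{b\in[2k]}|\Delta_a(b)-g_a|^2\le(4\gamma)^2.\tag{11}$$

Let $a+a'\le2k$, where by symmetry $a'\le k$. For $b\in[k]$ we have $\Delta_{a+a'}(b)=\Delta_a(a'+b)\Delta_{a'}(b)$. Apply (11) three times, each on half of its range. This gives $|g_{a+a'}-g_ag_{a'}|\le12\sqrt2\gamma$. The angle between these two numbers is thus at most $\vartheta=30\gamma$.

**Stability.** Choose real numbers $\phi_a$ successively so that $g_a=e^{\mathrm i\phi_a}$ and $|\phi_{a+1}-\phi_a-\phi_1|\le\vartheta$. The defect $D(a,a')=\phi_{a+a'}-\phi_a-\phi_{a'}$ is always within $\vartheta$ of $2\pi\mathbb Z$. Moreover,
$$|D(a,a'+1)-D(a,a')|=|D(a+a',1)-D(a',1)|\le2\vartheta.$$
Induction on $a'$ gives $|D(a,a')|\le\vartheta$ whenever $a+a'\le2k$.

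Put $e_a=\phi_a-a\phi_k/k$, so that $e_k=0$, and let $a$ maximize $|e_a|$ over $[k]$. Then $2|e_a|\le|e_{2a}|+\vartheta$. Also $|e_{2a}|\le|e_a|+\vartheta$. This follows from maximality if $2a\le k$, and from the bound on $D(2a-k,k)$ otherwise. Hence $\max_{a\in[k]}|e_a|\le2\vartheta=60\gamma$.

The noiseless value of the query defining $u_a$ is $z_a$ times the average of $\Delta_a$. By (11), it is within $4\gamma$ of $z_ag_a$. So $u$ is aligned with slope $\phi_k/k$ and error at most $60\gamma+2(4\gamma+\nu_0)\le\eta_0$. ∎

*Proof of Lemma F.2.* **Smoothing.** The weights $p_b$ sum to one. For $0\le a\le2h$, put $F(a)=\sum_bp_b(e_{a+b}-e_b)$. The second difference of $p$ is supported on $\{0,q,2q\}$. So for $1\le a<2h$,
$$F(a+1)-2F(a)+F(a-1)=q^{-2}(e_a-2e_{a+q}+e_{a+2q}).$$
Since $F(0)=0$, it follows that $|F(a)-aF(1)|\le2\eta a^2/q^2\le128\eta/J^2$.

The noiseless value of the query for $u'_a$ is $z_ae^{\mathrm i\omega a}\sum_bp_be^{\mathrm i(e_{a+b}-e_b)}$. Taylor's theorem shows that the sum is within $2\eta^2$ of $e^{\mathrm iF(a)}$. Therefore $u'$ is $(2h,\eta_1)$-aligned with slope $\omega'=\omega+F(1)$, where
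$$\eta_1=128\eta/J^2+4\eta^2+2\nu.$$

**Marching.** Let $e'_a$ be the errors of $u'$ relative to the slope $\omega'$. In round $j$ we have $1\le a-b<jh$, so all the entries used have already been computed. The noiseless value of the query for $u'_a$ is $z_ae^{\mathrm i\omega'a}$ times an average of the numbers $e^{\mathrm i(e'_{a-b}+e'_b)}$, where $|e'_b|\le\eta_1$.

While these angles are at most $1$ in absolute value, their average lies in the sector they span and has modulus at least $1/2$. Each round then increases the largest error by at most $\eta_1+4\nu$. By induction the errors never exceed
$$2J(\eta_1+4\nu)=\frac{256\eta}{J}+8J\eta^2+12J\nu\le\frac\eta8+\frac\eta8+\frac\eta4=\frac\eta2.\qquad∎$$

*Proof of Theorem 2.* **Accuracy.** Apply Lemma D.2(i) with $\delta=c_0\sqrt\epsilon$. Every query has coefficients of $\ell_1$ norm one. Every tolerance satisfies $\nu\ge c\sqrt\epsilon$, with $c$ independent of $c_0$. So for small $c_0$, the bias of each query is at most $\nu/3$. Within a query, the index pairs are distinct modulo $d$. The coefficients depend only on earlier batches.

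In the search of Phase I there are $M^{8k_0}$ queries, each with $\|\alpha\|=1/(4k_0)$. For these take $t=9k_0\log M$. There are $O(d\log d)$ other queries, each with $\|\alpha\|^2\le J/k$. For these take $t=3\log d$.

Every batch has at least $d^2\log d$ samples, so $t\le\sqrt n$ in both cases. By Lemma D.2(ii) and a union bound, with probability $1-o(1)$ every sampling error is at most $\nu/3$.

With probability $1-o(1)$, all accumulated quantities are at most $\sigma^C$ in absolute value, and $N\le\sigma^C$. Storing accumulators and angles to $O(\log\sigma)$ bits then perturbs each query by less than $\nu/3$. So all batches are accurate. The state has $O((k_0^2+d)\log\sigma)$ bits, which is at most $S$ for small $c_0$ and large $C_1$.

**Output.** By Lemmas F.1 and F.2, the final $u$ is $(k_*,\eta)$-aligned with $\eta\le\sqrt\epsilon/(6\kappa)$. Since $z_{d+1}=z_1$, we have $\psi=\omega d+e_{d+1}-e_1-2\pi g$ for an integer $g$. For $a\in[d]$, it follows that $u_ae^{-\mathrm ia\psi/d}$ is within $3\eta$ of $z_ae^{2\pi\mathrm iag/d}$.

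Each estimated coefficient is therefore within $\delta+3\kappa\eta\le\sqrt\epsilon$ of the corresponding coefficient of $R_gx$. Taking the real part does not increase the distance to $R_gx$.

**Samples.** The batch sizes form geometric series. Phases I and II use $O(\sigma^6\log d/k_0)$ samples. Phase III uses $O(\sigma^6\log d/(d\epsilon))$ samples, and so does Step 0 because $\sigma^2\ge d$. ∎

## G Proof for the Extension

*Proof of Theorem 4.* Write $k=k_0$, let $\theta$ be a small constant, and put $s=\theta k^{1/4}\ge1$. Estimate the magnitudes to accuracy $\delta=\min\{c_0\sqrt\epsilon,\theta k^{-1/4}\}$. Run $T=\lceil\log_2k\rceil$ rounds of (1), with batches of size $C\sigma^6s^{-2}\log d$.

The argument below uses $O(k^2T)$ linear forms in these batches. By Lemma D.2 with $t=3\log d$, with probability $1-o(1)$ each deviates from its conditional mean by at most $s\|\alpha\|$. In particular, every stored entry of a batch has modulus at most $3s$.

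Put $X=\max_{a,b}|U_{a,b}|$ and $m_a=k^{-1}\sum_{e\in[k]}U_{a,e}\overline{P_{a,e}}$. Initially $X\le3s$ and $|m_a-1|\le s/\sqrt k+C\delta\le C\theta$. The identity
$$P_{b,e-b}\,\overline{P_{a+b,e-b}}=P_{a,b}\,\overline{P_{a,e}}$$
shows that the noiseless update sends $U_{a,b}$ to $P_{a,b}m_a$ and preserves $m_a$.

We compare the actual update with the noiseless one in three steps. First replace $\widetilde P'$ by $P^\circ$, conditionally on $U$ and $\widetilde P''$. Next replace $\widetilde P''$ by $P^\circ$, conditionally on $U$. Finally replace $P^\circ$ by $P$, at a cost of $C\delta X$.

For a new entry $U^+_{a,b}$, the first two steps involve $k$ distinct entries with coefficients at most $3sX/k$. For a new average $m_a^+$, they involve $k^2$ distinct entries with coefficients at most $3sX/k^2$. Hence
$$|U^+_{a,b}-P_{a,b}m_a|\le C\Big(\frac{s^2}{\sqrt k}+\delta\Big)X\le C\theta X,\qquad|m_a^+-m_a|\le C\Big(\frac{s^2}k+\delta\Big)X\le C\theta k^{-1/4}X.$$

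Take $\theta$ small. As long as all $|m_a|\le2$, the first bound gives $X\le4+3s2^{-j}$ after $j$ rounds. By the second bound, each $m_a$ then moves in total by at most $C\theta k^{-1/4}(4T+6s)\le C\theta$. This closes the induction. Before the last round $X\le5$, so at the end $|U_{a,b}-P_{a,b}|\le C\theta$ on $[k]^2$. We choose $\theta$ so that this is at most $\nu=\eta_0/(48J)$. Rounding is absorbed as in Appendix F.

Set $u_1=1$ and $u_{a+1}=\mathrm{ph}(\overline{U_{a,1}})u_a$ for $a<J$. This sequence is $(J,2J\nu)$-aligned, hence $(J,\eta_0)$-aligned. Run $\mathrm{Double}$ with $\eta=\eta_0$ at the scales $J,2J,4J,\dots,k/2$, using $U$ in place of $\widetilde P$. All the required entries lie in $[k]^2$, and all queries are accurate because their coefficients have $\ell_1$ norm one. By Lemma F.2, the result is $(k,\eta_0)$-aligned. We finish with Steps 2–4 of Algorithm 2.

The new first phase uses $O(\sigma^6k^{-1/2}\log^2d)$ samples. This covers the extra $O(\sigma^4\sqrt k\log d)$ samples for the magnitudes, because $\sigma^2\ge k$. Every step takes polynomial time and stores $O(k^2+d)$ numbers. ∎

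## H Proof of Technical Lemmas

*Proof of Lemma D.1.* By scaling, take $R=1$. Compose $\mathcal A$ with the projection onto symmetric shift-invariant tensors. This leaves $\mathcal AB$ unchanged and does not increase $f=\|\mathcal A\|_{\rm F}$ or $p=\|\mathcal A\|_{\rm op}$. Put $\Phi(x)=\mathcal AB(x)=\mathcal A(x^{\otimes3})$, and let $G(x)$ be its Jacobian.

The Hessian of $\Phi$ is the linear map $\mathcal H_x:T\mapsto6\mathcal A(x\otimes T)$ on $V^{\otimes2}$. Suppose $\|\widehat x\|_\infty\le1$. The first inequality in (2), and the second applied to each row of $\mathcal A$, give
$$\|\mathcal H_x\|_{\rm op}\le6p,\qquad\|\mathcal H_x\|_{\rm F}\le6f.\tag{12}$$

Since $\Phi$ is odd, $\mathbb E\Phi(X)=0$. Since $\Phi$ is shift-invariant, $G(R_gx)=G(x)R_g^{-1}$. The shifts average to zero on $V$, so $\mathbb EG(X)=0$. Two applications of the Poincaré inequality give
$$\mathbb E\|\Phi(X)\|^2\le\mathbb E\|G(X)\|_{\rm F}^2\le36f^2.$$

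The matrix $\Omega=\mathbb E[G(X)^\top G(X)]$ is positive semidefinite and commutes with shifts. It is therefore diagonal in the Fourier basis, and
$$u^\top\Omega u\le\|\widehat u\|_\infty^2\operatorname{tr}\Omega\le36f^2\|\widehat u\|_\infty^2.\tag{13}$$
Applying the Poincaré inequality to each entry of $G^\top G$ and using (12),
$$\mathbb E\|G^\top G-\Omega\|_{\rm F}^2\le4\,\mathbb E\sum_{i,j,l}\langle\partial_i\Phi,\partial_j\partial_l\Phi\rangle^2\le4(6p)^2\,\mathbb E\|G\|_{\rm F}^2\le(72fp)^2.$$

By Markov's inequality, $X$ lies with probability at least $1/2$ in the compact set
$$\mathcal G=\big\{y\in V:\ \|\widehat y\|_\infty\le1,\ \ \|\Phi(y)\|\le12f,\ \ \|G(y)^\top G(y)-\Omega\|_{\rm F}\le144fp\big\}.$$
By Fact I.1, with probability at least $1-e^{-t}$ we can write $X=y+u$ with $y\in\mathcal G$ and $\|u\|^2\le2t$. Then $\|\widehat u\|_\infty\le2$, so (13) gives
$$\|G(y)u\|^2\le144f^2+144fp\|u\|^2\le(12f+6p\|u\|^2)^2.$$
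The bound (12) holds along the segment from $y$ to $X$. By Taylor's theorem,
$$\|\Phi(X)\|\le\|\Phi(y)\|+\|G(y)u\|+3p\|u\|^2\le24f+18pt.\qquad∎$$

*Proof of Lemma D.2.* The variable $|\widehat y_j|^2-\sigma^2$ has mean $r_j^2$ and sub-exponential norm $O(\sigma^2)$. Part (i) follows from Bernstein's inequality and a union bound.

For (ii), absorb the factors $1/(\widetilde r_a\widetilde r_b\widetilde r_{a+b})\le\kappa^3$ into $\alpha$. The real and imaginary parts of $\sum\alpha_{a,b}W_{a,b}(y)$ each have the form $\sigma^3\langle A,H_3(y/\sigma)\rangle$. Here $A$ is symmetric and shift-invariant, with $\|A\|\le\|\alpha\|$. By invariance we may take $y=x+\sigma\xi$. The statistic then equals
$$\langle A,x^{\otimes3}\rangle+3\sigma\langle A(x,x),\xi\rangle+3\sigma^2\langle A(x),H_2(\xi)\rangle+\sigma^3\langle A,H_3(\xi)\rangle.$$
The first term is its mean. This confirms that $\mathbb EW_{a,b}=r_ar_br_{a+b}P_{a,b}$, and gives $|P^\circ_{a,b}-P_{a,b}|\le C\delta$.

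By (2), $\|A(x)\|\le\kappa\|\alpha\|$ and $\|A(x,x)\|\le\kappa^2\sqrt d\,\|\alpha\|$. The standard deviation is thus at most $C\sigma^3\|\alpha\|$. By hypercontractivity, the centered $L^p$ norm is at most $Cp^{3/2}\sigma^3\|\alpha\|$. Fact I.3 completes the proof, since $t^{3/2}\le\sqrt{nt}$ for $t\le\sqrt n$. ∎

## I Auxiliary Facts

**Fact I.1 (Gaussian Concentration [BLM13]).** Let $X$ be a $1$-Lipschitz function of a standard Gaussian vector.

- For smooth $h$, $\mathrm{Var}\,h(X)\le\mathbb E\|\nabla h(X)\|^2$ (the Poincaré inequality).
- For $1$-Lipschitz $h$, $\mathbb P(|h(X)-\mathbb Eh(X)|\ge s)\le2e^{-s^2/2}$.
- If $\mathbb P(X\in\mathcal G)\ge1/2$, then $\mathbb P(\mathrm{dist}(X,\mathcal G)>\sqrt{2t})\le e^{-t}$.

**Fact I.2 (Hermite Expansions [Jan97]).** Define symmetric tensors $H_j$ by $e^{\langle s,u\rangle-\|s\|^2/2}=\sum_j\langle s^{\otimes j},H_j(u)\rangle/j!$. Let $\xi$ be standard Gaussian.

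- A square-integrable $h$ is the orthogonal sum of the terms $h_j=\langle A_j,H_j\rangle/j!$, where $A_j=\mathbb E[h(\xi)H_j(\xi)]$. Moreover $\|h_j\|_{L^2}^2=\|A_j\|^2/j!$.
- $\mathbb EH_j(\rho u+\sqrt{1-\rho^2}\,\xi)=\rho^jH_j(u)$.
- For $p\ge2$, $\|h\|_{L^p}^2\le\sum_j(p-1)^j\|h_j\|_{L^2}^2$ (hypercontractivity).

**Fact I.3 (Sums of Sub-Weibull Variables [KC22]).** Let $X_1,\dots,X_n$ be independent and centered, with $\|X_i\|_{L^p}\le sp^{3/2}$ for all $p\ge2$. For $t\ge1$, with probability at least $1-2e^{-t}$, we have $|\sum_iX_i|\le Cs(\sqrt{nt}+t^{3/2})$.
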